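\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\one{\mathbf 1}
\newcommand\cA{\mathcal A}
\newcommand\cC{\mathcal C}
\newcommand\cG{\mathcal G}
\newcommand\cV{\mathcal V}
\newcommand\cW{\mathcal W}
\newcommand\cY{\mathcal Y}
\newcommand\ee{\mathsf e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Slow Greedy Approximation with Rectangular Waveform Dictionaries:\\ A Power Loss for Walsh Atoms and a Sharp Threshold for Fourier Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matching pursuit with dictionaries of translated, dilated and modulated rectangular windows. When the modulations are Walsh functions, we construct a step function with absolutely summable heights on which a pursuit has error at least $m^{-1/2+c}$ at every iteration $m$, for a small absolute constant $c>0$. Keeping the $m$ largest steps gives $o(m^{-1/2})$. When the modulations are complex exponentials and all parameters are continuous, the rate $m^{-1/2}$ fails by an unbounded factor for a complex-valued function of finite variation norm. For this dictionary the interpolated error bound of order $m^{-\theta/2}$ holds exactly when $\theta\le0.3655\ldots$, which is the range valid for all dictionaries. All pursuits maximize exactly; the lower bounds use a suitable choice among tied maximizers.
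\end{abstract}

\section{Introduction}

A signal that mixes breaks with oscillations is best described by waveforms of many durations and frequencies. Mallat and Zhang \cite{MZ} introduced the \emph{matching pursuit} (MP) to find such descriptions, and applied it with multiscale Gabor and wavelet packet dictionaries. At each iteration the algorithm subtracts from the residual its projection onto the best correlated waveform.

Rivero and Vellucci \cite{RV} examined the case of a step function and a rectangular window. Without modulations they solved every iteration in closed form. With modulations they solved the first iteration for data of one sign, and noted that their formula stops applying afterwards. The question behind their comparison is how well the pursuit performs once modulations are admitted.

The benchmark is the rate $m^{-1/2}$, which the orthogonal greedy algorithm attains for every absolutely summable combination of atoms \cite{DT}. For the MP the guaranteed rate was $m^{-1/6}$ in \cite{DT}, and Sil'nichenko \cite{Sil} improved it to $m^{-0.182\ldots}$. Following Livshitz and Temlyakov \cite{LT} and Livshits \cite{Liv}, Klusowski and Siegel \cite{KS} proved that this exponent is sharp. Their dictionaries are built atom by atom to defeat the algorithm, so they do not tell us what happens with a dictionary given in advance. The results we know of for structured dictionaries are favorable. The MP has the optimal rate under small cumulative coherence \cite{Liv2}, and it converges exponentially on finite sums of Walsh atoms; see Villemoes \cite{Vil} and the extension in \cite{GV}.

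We show that the optimal rate fails for both classical ways of modulating a rectangular window. The results are stated in Section \ref{main}. Section 2 describes the algorithm and gives the lemmas, and Section 3 contains the proofs of the theorems.

\subsection{Main Results}\label{main}

Let $w_0,w_1,\dots$ be the Walsh functions on $[0,1)$, extended by zero. We consider
\[
\cW=\{2^{-j/2}w_k(2^{-j}x-l): j,l\in\Z,\ k\ge0\},\qquad
\cG=\{|I|^{-1/2}\one_I(x)e^{2\pi i\xi x}: I\text{ a bounded interval},\ \xi\in\R\}.
\]
The first is the Haar wavelet packet dictionary and the second is the waveform dictionary of \cite{RV}. The \emph{variation norm} $\norm f_\cA$ is the infimum of $\sum|c_j|$ over all expansions $f=\sum c_jG_j$ in the dictionary under consideration. The residual after $m$ iterations is $R^mf$. As in \cite{Tem}, any choice among tied maximizers is allowed.

\begin{theorem}\label{T1}
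There are $c>0$ and a real sequence with $\sum_j|a_j|<\infty$ such that $f=\sum_{j\ge0}a_j\one_{[j,j+1)}$ has a matching pursuit in $\cW$ with
\[
\norm{R^mf}_2\ge m^{-1/2+c}\qquad\text{for every }m\ge1 .
\]
\end{theorem}

The unit steps are themselves atoms, and a pursuit restricted to them has error $o(m^{-1/2})$. Offering the algorithm the remaining atoms therefore costs a power of $m$. Our $c$ is very small.

For $\cG$ we use the bounds introduced by Temlyakov \cite{Tem},
\begin{equation}\label{two}
\norm{R^mf}_2\le C\norm f_2^{1-\theta}\norm f_\cA^{\theta}\,m^{-\theta/2},\qquad 0\le\theta\le1 .
\end{equation}
He showed that in every dictionary they hold for the orthogonal algorithm for all $\theta$, and for the MP when $\theta\le1/3$. Let $\gamma_*=0.46461\ldots$ be the root in $(0,1)$ of $\gamma^{\gamma/(1+\gamma)}=1-\gamma^2$, and put $\theta_*=(1-\gamma_*)/(1+\gamma_*)=0.3655\ldots$.

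\begin{theorem}\label{T2}
Inequality \eqref{two} holds with one constant for all $f$, $m$ and all matching pursuits in $\cG$ if and only if $\theta\le\theta_*$. Moreover, some complex-valued $f$ with $\norm f_\cA<\infty$ has a matching pursuit in $\cG$ with $\limsup_m\sqrt m\,\norm{R^mf}_2=\infty$.
\end{theorem}

The number $\theta_*/2$ is the exponent of \cite{Sil,KS}. The sufficiency of $\theta\le\theta_*$ is Sil'nichenko's argument with both norms retained, and it applies to any dictionary. The new assertion is that the fixed dictionary $\cG$ allows no larger $\theta$.

\section{Preliminaries}

We write $\norm v_*=\sup_G|\ip vG|$, the supremum being over the dictionary. It is attained for $v\in L^2(\R)$. Also $\ee(t)=e^{2\pi it}$, $T_av(x)=v(x-a)$ and $M_\xi v(x)=\ee(\xi x)v(x)$.

\subsection{Runs of the Matching Pursuit}

A \emph{run} is a sequence of \emph{states} $r_0,\dots,r_m$ with $r_{i+1}=r_i-\ip{r_i}{G_i}G_i$ and $|\ip{r_i}{G_i}|=\norm{r_i}_*>0$. The \emph{floor} of $r_i$ is
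\[
d_i=\min\{\norm{r_h}_*:h\le i,\ h<m\},\qquad \min\emptyset=\infty .
\]
We cut a run into \emph{segments}, starting a new one whenever the floor drops.

We often \emph{merge} noninteracting copies of a run. This means executing all their segments, each without interruption, in order of decreasing floor. Let $\tau$ be the floor of the segment in progress. Its coefficients have modulus at least $\tau$, while every other unfinished copy has floor and $*$-norm at most $\tau$. So the merged sequence is a run, with current floor $\tau$, provided that the finished copies, and the atoms not belonging to a single copy, have correlations at most $\tau$.

Copies of equal size are always treated in a fixed order. At any moment they form two consecutive groups, each in one state, with at most one copy between them. All these states have floor at most $\tau$.

\subsection{Useful Lemmas}

\begin{lemma}\label{glue}
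For $k\ge1$, take a run of $m_k\ge1$ steps in $\cW$ or $\cG$, from a compactly supported $f_k$ to $r^{(k)}$, with $\sum\norm{f_k}_2^2<\infty$. Then some sum of disjoint integer translates of the $f_k$ has a pursuit with $\norm{R^mf}_2\ge\norm{r^{(k)}}_2$ whenever $m\le m_k$.
\end{lemma}

\begin{proof}
Let $\delta_k$ be the least floor in the first $k$ runs. Translate the $k$th run into a dyadic interval $I_k$, by a multiple of a large power of two. Place $I_k$ far to the right of a dyadic interval $Q_{k-1}$ containing $I_1,\dots,I_{k-1}$. We may arrange that an atom meeting both $Q_{k-1}$ and $I_k$ has $L^2$-norm less than $\delta_k/\norm f_2$ on their union.

Let $j$ be the first unfinished run. Suppose inductively that the residual is supported in $Q_{j-1}\cup\bigcup_{k\ge j}I_k$. Its $*$-norm is at least $\delta_j$, so a maximizing atom meets only one of these intervals and lies inside it. If that interval carries an unfinished run, choose the next atom of that run. After $m\le m_k$ steps the residual on $I_k$ is a state of the $k$th run.
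\end{proof}

\subsubsection*{Lemmas for the Walsh dictionary}

Identify a step function on $[0,2^n)$ having unit steps with a function of $n$ binary digits, listed from the finest to the coarsest. Let $H_k$ be the orthogonal Walsh transform in the first $k$ digits, and put $\hat u=H_nu$. Then $\norm u_*=\max_{0\le k\le n}\norm{H_ku}_\infty$. In $u\otimes v$ the factor $u$ has the finer digits, so that
\[
\norm{u\otimes v}_*=\max\{\norm u_*\norm v_\infty,\ \norm{\hat u}_\infty\norm v_*\}.
\]

Call $w\ne0$ \emph{flat} if $w$ and $\hat w$ take values in $\{0,\pm1\}$ and $\norm w_*\le\sqrt2$. Tensor products of flat functions are flat. One example is the Rudin--Shapiro type function
\[
\varrho_{2n}(x)=(-1)^{x_1x_2+x_3x_4+\dots+x_{2n-1}x_{2n}}.
\]
Another is the comb $\Pi_s(x',x'')=\delta_0(x')$, where $x'$ and $x''$ each have $\log_2s$ digits. Both $\Pi_s$ and $\hat\Pi_s$ have $s$ nonzero values. Transforming one digit at a time shows that
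\begin{equation}\label{combfact}
|u|\le\Pi_s\ \text{ or }\ |\hat u|\le\hat\Pi_s\quad\Longrightarrow\quad\norm u_*\le1 .
\end{equation}

A run is of \emph{class} $(a,C)$ if it ends at a flat function $r$, if $a\norm{\hat r_i}_\infty\le d_i$ for all $i$, and if the Walsh series of $r$ can be ordered so that all partial sums have $*$-norm at most $C$.

\begin{lemma}\label{tensor}
Let $(u_i)$ be a nonempty real run on $q$ points, from $v$ to a flat $w$, whose floors satisfy $\sqrt2\norm{u_i}_\infty<d_i$ and $a'\norm{\hat u_i}_\infty\le d_i$. Write $v=\sum_VVv_V$, where $V$ ranges over the nonzero values of $|v|$ and $v_V=\operatorname{sgn}(v)\one_{\{|v|=V\}}$. Put $R=\max V/\min V$, and suppose
\[
a>R\max\Big\{\sqrt2,\ \sum_V\norm{v_V}_*,\ a'\sum_V\norm{\hat v_V}_\infty\Big\},\qquad C\ge6\sqrt q .
\]
Then there is $s$ with the following property. For every run of class $(a,C)$ from $f$ to $r$, on any number of digits, there is a run of class $(a',C)$ from $f\otimes\Pi_s\otimes v$ to $r\otimes\Pi_s\otimes w$ with at least $\norm r_2^2$ steps.
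\end{lemma}

\begin{proof}
\emph{First phase.} The initial function is a sum of disjoint copies of $\pm Vf$. Merge their runs, ordering the copies with a given $V$ by their position $x''$ in the comb. Since $\tau\ge a\min V$, every copy has Walsh coefficients at most $R\tau/a$. Every finished copy has $*$-norm at most $\sqrt2R\tau/a<\tau$.

To test longer atoms, fix a frequency in the digits of $f$. What remains is a function
\[
\delta_0(x')\sum_Vt_V(x'',z)v_V(z),\qquad|t_V|\le R\tau/a,
\]
where $t_V$ is independent of $z$ except at one value of $x''$. Atoms ending within the digits of the comb see at most $R\tau/a$, by \eqref{combfact}. Transforming the whole comb takes a signed average over $x''$. The result is $\sum\bar t_Vv_V$ with $|\bar t_V|\le R\tau/a$, up to a pointwise error $2R\tau/(as)$. For large $s$ its $*$-norm is below $\tau$ and its Walsh coefficients are below $\tau/a'$. Thus we reach $r\otimes\Pi_s\otimes v$, with all floors at least $a\min V>\norm v_*$.

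\emph{Second phase.} The function $r\otimes\Pi_s$ is a sum of $s\norm r_2^2$ orthonormal characters $\chi$, with signs. Merge the runs $\chi\otimes u_i$. Order the characters first by their frequency in the comb and then by the given order for $r$. An atom covering all digits of $r\otimes\Pi_s$ sees at most one copy.

For the other atoms, let $U$ be the largest $\norm{u_i}_\infty$ among the states present, so that $\sqrt2U<\tau$. An atom ending within the comb sees at most $U$, by \eqref{combfact}. Each character of the comb has modulus $1/s$, so an atom ending within the digits of $r$ receives at most $\sqrt2U/s$ from each comb frequency not in progress. The frequency in progress gives three differences of partial sums, and so at most $6CU/s$. The total is below $\tau$ for large $s$. The Walsh coefficients of the whole state are at most $\tau/a'$ by hypothesis.

Finally, order the Walsh series of $r\otimes\Pi_s\otimes w$ by the frequency in $w$, and then as above. A partial sum has the form
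\[
r\otimes\Pi_s\otimes w'+r\otimes\Pi'\otimes\chi_2+r'\otimes\chi_1\otimes\chi_2,
\]
where primes denote partial sums and $\chi_1,\chi_2$ are characters. Its $*$-norm is at most $\sqrt2(\sqrt q+1)+C/s\le C$. No requirement on $s$ involved the number of digits of $f$.
\end{proof}

We shall feed two kinds of runs into Lemma \ref{tensor}. The first increases the $\ell^1$-norm. The second preserves it and serves to raise $a$.

\begin{lemma}\label{gadgets}
\textup{(i)} There is a run from $v$ to a flat $w$ with $\norm v_{\ell^1}<\norm w_{\ell^1}$, with all floors at least $4\sqrt2$, and with $\norm{u_i}_\infty,\norm{\hat u_i}_\infty\le\sqrt2$.

\textup{(ii)} For $\lambda=2^{n/2}$, $n\ge5$, there is a run from a function $v$ with values in $\{0,\pm2\}$ to a flat $w$, with $\norm v_{\ell^1}=\norm w_{\ell^1}$, all floors equal to $\lambda$, $\norm{u_i}_\infty\le2$ and $\norm{\hat u_i}_\infty\le1$.
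\end{lemma}

\begin{proof}
(i) Let $w=\varrho_{4k+6}$. Let $-g_1$ be the normalized indicator of $[0,2^{2k+1})$, and let $-g_2$ be the normalized Haar function of $[0,2^{2k+5})$. Then
\[
\ip w{g_1}=-\sqrt2,\qquad\ip w{g_2}=0,\qquad\ip{g_1}{g_2}=\tfrac14 .
\]
Put $u_1=w+4\sqrt2g_2$ and $v=u_1+20g_1$, so that $\ip{u_1}{g_1}=0$. Distinct atoms have correlation at most $1/\sqrt2$. Since $\sqrt2+4<4\sqrt2$ and $4\sqrt2+10\sqrt2<20$, the sequence $v,u_1,w$ is a run.

The functions $g_j$ and $\hat g_j$ are bounded by $2^{-k}$. For large $k$ this gives the uniform bounds, and $v$ has the sign of $w$ everywhere. Hence $\norm v_{\ell^1}=\ip vw=\norm w_{\ell^1}-20\sqrt2$.

(ii) Use two digits $z,z'$ followed by two groups $x,x'$ of $n$ digits. Put
\[
b=\delta_0(z')(-1)^{x\cdot x'},\qquad w=(-1)^z\delta_0(z')\varrho_{2n}(x,x'),\qquad v=b+w .
\]
Summing over $z$ shows that $\norm v_{\ell^1}=\norm w_{\ell^1}$. The function $b$ is $\lambda$ times a sum of $2^{n+1}$ orthonormal atoms of length $2^{n+2}$, two for each $x'$. Any partial sum of this expansion is bounded by $1$, has Walsh coefficients at most $1$, and has $*$-norm at most $\lambda$. After the first digit is transformed, its support is disjoint from that of $w$. Removing these atoms one by one is therefore a run with the stated properties.
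\end{proof}

\subsubsection*{Lemmas for the Fourier dictionary}

The dictionary $\cG$ has no exact tensor structure. Instead we shall imitate an ideal pursuit whose atoms have prescribed correlations. The next lemma supplies the correlations; as $\gamma\to\gamma_*$ they realize equality in Sil'nichenko's estimate. We write $h\star h(x)=\int h(t)h(t+x)\,dt$.

\begin{lemma}\label{kernel}
Let $\gamma<\gamma_*$ be close enough to $\gamma_*$, and put $p=(1+\gamma)/2$, $p'=1-p$. There are $\ell>0$ and $0<\tau<1$ such that
\[
k(x)=\tau\big(e^{p|x|}\one_{|x|<\ell}-e^{-p|x|}\one_{|x|\ge\ell}\big)
\quad\text{satisfies}\quad\int_0^\infty e^{-p'x}k=0,\quad\int_0^\infty e^{p'x}k=-1 .
\]
Moreover $k(x)=g(x)+h(|x|)$, where $|g(x)|\le\tau e^{-p|x|}$, the function $h$ is piecewise smooth and vanishes for $x<0$, and $g-h\star h$ is continuous and positive definite.
\end{lemma}

\begin{proof}
The two integral conditions read $(e^{\gamma\ell}-1)/\gamma=e^{-\ell}$ and $1/\tau=Q:=e^{-\gamma\ell}/\gamma-e^\ell+1$. At $\gamma_*$ they hold with $e^{(1+\gamma)\ell}=1/\gamma$, $\ell=0.5233\ldots$ and $Q=1$. There $\partial_\gamma Q<-3.6$, $|\partial_\ell Q|<2.5$ and $|d\ell/d\gamma|\le\ell^2/2<0.14$. So $Q>1$ just below $\gamma_*$.

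It suffices to decompose $k/\tau$, since $\tau g-\tau^2h\star h=\tau(g-h\star h)+(\tau-\tau^2)h\star h$. Let
\[
\varphi(s)=0.86+0.35s-0.66s^2-0.07s^3+0.11s^4,\qquad\psi(x)=\ell^{-2}\varphi(x/\ell)\one_{[0,\ell]}(x).
\]
Put $J=2\cosh p\ell$, and define $h$ by $h'+ph=\psi-J\delta_\ell$. Then $g$ is continuous, $g(0)=1$, and $g'+pg=(2pe^{px}-\psi)\one_{x<\ell}$ for $x>0$.

We have $0.59\le\varphi\le0.91$ on $[0,1]$, while $2p\ell^2e^{p\ell}\approx0.5886$. So $e^{px}g(x)$ decreases from $1$, by at most $\ell e^{p\ell}(0.91\ell^{-2}-2p)<2$. This proves the bound on $g$.

Applying $p^2-d^2/dx^2$ to $g-h\star h$ gives the measure
\[
(2\psi(0)-2p-J^2)\delta_0+(2pe^{p\ell}-\psi(\ell))(\delta_\ell+\delta_{-\ell})+\ell^{-3}n(|x|/\ell)\one_{|x|<\ell}\,dx,
\]
where
\[
n(s)=\varphi'(s)-p\ell\varphi(s)+J\ell\varphi(1-s)-\int_0^{1-s}\varphi(t)\varphi(t+s)\,dt .
\]
Here $p\ell\approx0.3833$ and $J\ell\approx1.1246$. Expanding in $z=1-2s$, with a total error below $0.001$,
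\[
n=0.0029-0.0120z-0.0081z^2+0.0149z^3+0.0076z^4-0.0015z^5 .
\]
Thus $\int_0^1|n|<0.019$. In units of $2\ell^{-2}$, the mass at $0$ exceeds $0.86-0.834=0.026$, and the rest has total variation below $0.002+0.019$. So the Fourier transform of $g-h\star h$ is positive.
\end{proof}

Let $\cC$ be the span of $\cG$ and $C_c^\infty(\R)$. All runs in the rest of this section lie in $\cC$. We want to extend a run as though the dictionary contained many nearly orthogonal atoms, each acting on the present signal like a prescribed function $y$. For this we replicate the signal and use long atoms passing through the copies.

Fix $y\in C_c^\infty$, $M\ge1$ and a small $\eta>0$. Until the end of Lemma \ref{comb}, $C$ denotes constants depending only on $y$ and $M$. Put
\[
\norm u_\sharp=\sup_x(1+|x|)^{3/2}(|u(x)|+|u'(x)|),\qquad\cY=\{ty+u:0\le t\le1,\ \norm u_\sharp\le\eta\}.
\]
Writing $u$ as the integral of $u'$ on unit intervals gives $\norm{u\one_I}_\cA\le C\norm u_\sharp$ for every interval $I$. A family of functions is \emph{tame} if it is dominated by a multiple of $(1+|x|)^{-3/2}$.

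Given an integer $L$, a \emph{shift} is an operator $sT_{lL}M_\nu$ with $|s|=1$ and $l\in\Z$. Let $[v]$ be the supremum of $|\ip v{\pi\tilde y}|$ over all shifts $\pi$ and all $\tilde y\in\cY$. Then $[v]\le C\norm v_\infty$. A \emph{replication} $J$ is a sum of $|J|$ shifts with distinct $l$, and we write $\pi\in J$ for its terms.

There is $C_0=C_0(y)$ such that $\norm u_*$, $\norm{Ju}_\infty$ and $[Ju]$ are at most $(C_0-1)\norm u_\sharp$ for all $L$ and $J$. Call $J$ \emph{good} if $\sup_u\norm{Ju}_*/\norm u_\sharp<C_0$. The identity is good.

The essential feature of the next lemma is that $\sigma_0$ does not depend on $J$.

\begin{lemma}\label{comb}
For each large $L$ there is $\sigma_0>0$ with the following property. Let $0<\sigma\le\sigma_0$ and $\varepsilon>0$. Let $J$ be good, $\cV$ tame, and $r_0,\dots,r_m$ a run. There are a replication $K$, with translations as far apart as we wish and $KJ$ good, and $z\in\cC$, such that the following hold for $v\in\cV$ and $|x|\le M$. Write $m_0=\sigma|K||J|$.

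\textup{(a)} We have $\norm z_\infty\le\varepsilon$, $\big|\norm z_2^2-m_0\big|\le\eta m_0$ and
\[
\norm{Kv+xz}_*\le\varepsilon+\max\Big\{\norm v_*,\ [v]+\eta,\ \max_{\pi\in J}|\ip v{\pi y}+x|+C\eta(1+\norm v_\infty)\Big\}.
\]

\textup{(b)} Suppose also that $c\le M$, $x$ and $\delta\le1$ are given, with $\norm{r_m}_\infty\le M$ and $|\ip{r_m}{\pi y}-x|\le\delta$ for $\pi\in J$, and that for all $i$
\begin{equation}\label{hyp}
[r_i]+\eta<d_i,\qquad c+\sup_{\pi\in J,\,\tilde y\in\cY}|\ip{r_i-r_m}{\pi\tilde y}|<d_i,\qquad\max\{\norm{r_m}_*,[r_m]\}+\eta<c .
\end{equation}
Then there is a run of at least $|K|m+m_0/2$ steps whose initial squared norm is at most $|K|\norm{r_0}_2^2+m_0(|c-x|^2+C(\delta+\eta))$. Each of its states $Z$ has a progress $\vartheta\in[0,1]$ and parts $v_\kappa$, $\kappa\in K$, of one of two kinds:
\begin{itemize}
\item $\vartheta=0$ and $v_\kappa=r_{i(\kappa)}$, where $d_{i(\kappa)}$ is at most the floor of $Z$;
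\item $v_\kappa=r_m-\vartheta c\sigma Jy_\kappa$ with $\norm{y_\kappa-y}_\sharp\le\eta$, and the floor of $Z$ is at least $c$.
\end{itemize}
Initially $\vartheta=0$ and $v_\kappa=r_0$, and finally $\vartheta=1$. For $\pi\in J$ and $\tilde y\in\cY$,
\begin{gather}
|\ip Z{\kappa\pi\tilde y}-\ip{v_\kappa}{\pi\tilde y}|\le\varepsilon,\qquad[Z]\le\max\{\eta,\max_\kappa[v_\kappa]\}+\varepsilon,\label{loc}\\
\Big|\ip Z{Kv}-\sum_\kappa\ip{v_\kappa}v\Big|\le\varepsilon|K|,\qquad|\ip Zz-m_0((1-\vartheta)c-x)|\le C(\delta+\eta)m_0 .\label{glob}
\end{gather}
The last state is $K(r_m-c\sigma Jy)-xz+w$, where
\begin{equation}\label{err}
\begin{aligned}
\norm{w+Kv}_\infty&\le\varepsilon+\max\{\norm v_\infty+C\sigma\eta,\ \eta\},\\
\norm{w+Kv}_*&\le\varepsilon+\max\{\norm v_*+C\sigma\eta,\ [v]+C(\delta+\eta)\}.
\end{aligned}
\end{equation}

\textup{(c)} Suppose instead that $\max\{[r_i],\eta\}+2\eta<d_i$ for all $i$ and $\norm{r_m}_*<d_m$. Then there is a run of $|K|m$ steps from $Kr_0+\Theta$ to $Kr_m+\Theta$ satisfying the same two hypotheses. Here $\Theta$ vanishes on the supports of all $Kr_i$, and
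\[
\norm\Theta_2^2\le2\eta^2m_0,\qquad\norm{\Theta+\eta\sigma KJy}_\cA\le(1+C\eta)\eta m_0 .
\]
\end{lemma}

\begin{proof}
We combine two classical devices. A Riesz product makes long atoms act on each copy like $y$. A linearly increasing modulation, as in the Frank--Zadoff codes \cite{FZ}, lets them distinguish the terms of $J$.

\emph{Step 1: the Riesz product.} Let $S(x)=(\sin(\pi x/L)/(\pi x/L))^2$. If $Y$ is the $L$-periodization of $y$, then $\norm{M_{\theta/L}SY-y}_\sharp=O(L^{-1/2})$ for $|\theta|\le1$, because $S$ has double zeros on $L\Z\setminus\{0\}$. Fix a large $L$. Replace $Y$ by a $C^1$-close polynomial $\sum_{|h|\le H}\alpha_h\ee(hx/L)$ for which this norm is below $\eta/2$.

Let $t(j)$ be $1$ for $|j|\le R^2$, $0$ for $|j|\ge R^2+R$, and linear in between. Put $\Sigma=\sum_{j\in\Z}t(j)$. Choose distinct odd primes $p_{ji}$ for $|j|\le R^2+R+H$ and $1\le i\le n_0$, with product $P$.

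Draw $\nu\in\Z$ with probability $t(\nu)/\Sigma$, and draw $s$ uniformly on the unit circle. Given these, draw $n\bmod P$ so that the roots of unity $\epsilon_{ji}(n)=\ee(n/p_{ji})$ are independent, with densities $1+2\beta\operatorname{Re}(\overline{s\alpha_{j-\nu}}\,\epsilon_{ji})$. Let $\mu$ be this law restricted to the event
\begin{equation}\label{typ}
\Big|n_0^{-1}\sum_i\epsilon_{ji}(n)-\beta s\alpha_{j-\nu}\Big|\le n_0^{-1/3}\quad\text{for all }j .
\end{equation}
Its total mass tends to $1$ as $n_0\to\infty$. For $\omega\in P^{-1}\Z/\Z$ put
\[
Y_\omega(x)=\frac\Sigma\beta\int\bar s\,\ee(n\omega)\ee(-\nu x/L)\,d\mu .
\]
Without the restriction \eqref{typ}, we would have
\[
Y_{1/p_{ji}}=M_{-j/L}\sum_ht(j-h)\alpha_h\ee(hx/L).
\]
Every other $Y_\omega$ would be $O(\beta)$, since its integral either vanishes on averaging over $s$ or has two factors $\beta$. Choose $R$ large, then $\beta$ small, then $n_0$ large. We obtain
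\begin{equation}\label{types}
\norm{M_{(j+\theta)/L}SY_{1/p_{ji}}-t(j)y}_\sharp\le\eta\quad(|\theta|\le1),\qquad\norm{SY_\omega}_\sharp\le\eta\quad\text{for the other }\omega .
\end{equation}
Put $g=\beta/(P\Sigma)$, and define $p$ by $\sigma=pn_0\beta g/L$. We take $\sigma_0$, and hence $p$, small in terms of the quantities chosen so far. None of them involves $J$.

\emph{Step 2: the replication.} Write $J=\sum_l\pi_l$ with $\pi_l=s_lT_{lL}M_{\nu_l}$. Fix a large prime $q$. Let $D\to\infty$ through multiples of $L$, and put $N=\lceil D/g^2\rceil$ and $T=ND$. All $o(1)$ terms refer to this limit. All probabilistic statements hold with probability tending to one.

Independently for $1\le n\le N$, declare $n$ \emph{occupied} with probability $\mu(n\bmod P)$. If it is, draw $(\nu,s)$ from $\mu$ conditioned on $n$. Independently draw $k\equiv n\pmod q$, $|k|<q$, with probability $1-|k|/q$. Let $K$ be the sum of the shifts $\kappa_n=sT_{nD}M_{\nu/L+k/(qL)}$. The expected multiplier at position $n$ is
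\begin{equation}\label{mean}
g\sum_\omega\sum_{|l|<q/2}\ee(n(\omega+l/q))\,F(x/L-l)\,\overline{Y_\omega(x)},\qquad F(u)=\Big(\frac{\sin\pi u}{q\sin(\pi u/q)}\Big)^2 .
\end{equation}

Call an atom \emph{short} if its length is at most $D/2$, and \emph{long} otherwise. Let $\Xi=(PqD)^{-1}\Z$. Each $\xi\in\Xi$ determines $(\omega,l)$ by $D\xi\equiv\omega+l/q\pmod1$. Put
\[
b_\xi(x)=s_lT^{-1/2}\one_{[D/2,\,T+D/2]}(x)\,\ee(\xi(x-lL)),
\]
with $s_l=1$ if $l$ does not occur in $J$.

We say that $Z$ has \emph{channels} $Z_\xi$ if $\ip ZG=\ip{Z_\xi}G+o(1)$ uniformly over long atoms $G$, where $\xi\in\Xi$ is nearest to the frequency of $G$. It has \emph{local form} $(v_n)$, a tame family, if $Z-\sum T_{nD}v_n$ is uniformly $o(1)$ both pointwise and against short atoms. In that case short atoms see at most $\max\norm{v_n}_*+o(1)$, and similarly for $[Z]$ and $\norm Z_\infty$.

If $X_n$ are independent and bounded, Hoeffding's inequality and a union bound give
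\[
\sum_{n\in Q}(X_n-\mathbb EX_n)\ee(nu)=O\big(\sqrt{|Q|\log N}\big)
\]
for all intervals $Q\subset[1,N]$ and all $u$. Against long atoms we may therefore replace the multipliers by \eqref{mean}, at a cost $O(\sqrt{\log N/D})$. Cutting tame functions at the ends of the atom costs $O(D^{-1/2})$. So do the geometric sums belonging to all pairs $(\omega,l)$ but the nearest. Hence, uniformly on tame families, $Kv$ has channels $a_v(\xi)b_\xi$, where
\[
a_v(\xi)=\ip v{s_lT_{lL}M_\xi(F(\cdot/L)Y_\omega)} .
\]
If two consecutive groups of copies carry $v$ and $v'$, the factor $a_v(\xi)$ becomes a step function with the two values $a_v(\xi)$ and $a_{v'}(\xi)$. One exceptional copy does not matter.

For large $q$ we may replace $F(\cdot/L)$ by $S$, with an arbitrarily small error on any given tame family. We absorb this error in $\varepsilon$ and in the strict inequalities. Then \eqref{types} gives $|a_v(\xi)|\le[v]$. Applied to the functions $Ju$, this shows that $KJ$ is good.

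Call $\xi$ a \emph{candidate} if $l$ occurs in $J$, $\omega=1/p_{ji}$, and $\xi=\nu_l+(j+\theta)/L$ with $|\theta|<1$. For a candidate, \eqref{types} gives
\begin{equation}\label{cand}
a_v(\xi)=\ip v{\pi_l\tilde y},\qquad\norm{\tilde y-t(j)y}_\sharp\le\eta .
\end{equation}

\emph{Step 3: the marked frequencies.} A \emph{tone} at $\xi$ is a bounded multiple of $T^{-1/2}\one_I\ee(\xi'x)$ with $|I|=O(T)$ and $|\xi'-\xi|\le1/T$. Consider a sum of tones, at most one at each point of a bounded part of $\Xi$. The estimate $|\int_I\ee(ux)dx|\le\min(|I|,1/|u|)$ has three consequences.
\begin{itemize}
\item The tones are the channels of their sum, with error $O(D^{-1/2}\log D)$.
\item The off-diagonal row sums of their Gram matrix are $o(1)$.
\item A short atom on $I$ sees at most $O(|I|^{-1/2}\log(2+|I|))+o(1)$. Hence a sum of tones that is uniformly $o(1)$ has local form zero.
\end{itemize}

Mark each candidate independently with probability $p_\xi=p(1-|\theta|)$, and let $m_\xi$ be the indicator of a mark. There are asymptotically $|J|(2R^2+2R+2H+1)n_0pD/L$ marks, while $|K|$ is close to $N/P$. By the choice of $R$ and $n_0$, the number of marks is within $\eta m_0/4$ of $m_0$, and all but $\eta m_0/4$ of them have $t(j)=1$.

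By Poisson summation, $\sum p_\xi b_\xi$ is the restriction to $[D/2,T+D/2]$ of $\sum_{n\in\Z}T_{nD}\phi_n$, where
\[
\phi_n=\sum_l\ee(nl/q)\pi_lu_n=M_{k/(qL)}JM_{-k/(qL)}u_n,\qquad u_n=\frac{pg}LS\sum_{j,i}\epsilon_{ji}(n)\ee(jx/L),
\]
for either $k\equiv n$ with $|k|<q$. As $J$ is good and $p$ is small, $\norm{\phi_n}_*$, $\norm{\phi_n}_\infty$ and $[\phi_n]$ are at most $\eta/M$. At an occupied position, \eqref{typ} gives the key identity
\begin{equation}\label{dep}
T_{nD}\phi_n=\sigma\kappa_nJy_{\kappa_n},\qquad\norm{y_{\kappa_n}-y}_\sharp\le\eta .
\end{equation}

A sum of independent centered tones has $O(D)$ terms of size $O(1/D)$. By Hoeffding's inequality it is uniformly $o(1)$, as is its derivative between the endpoints. This applies to $z=\sum t(j)(m_\xi-p_\xi)b_\xi$. Part (a) follows by testing $Kv+xz$ on short atoms, on unmarked channels, and, with \eqref{cand}, on marked channels.

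\emph{Step 4: the first phase of \textup{(b)}.} Fix a large $A$, and let $\Omega$ be the union of the windows $[nD-A,nD+A]$ over occupied $n$. Fix a small $\zeta\le\eta$. Let the $U_\xi$ be independent and uniform on $[1,2]$. Let $B_\xi$ be $b_\xi$ prolonged by $\zeta U_\xi T$ at both ends, so that $\norm{B_\xi}_2^2=1+2\zeta U_\xi$. Start from $Kr_0+\Theta$, where
\[
\Theta=\one_{\R\setminus\Omega}\sum_\xi\Big(c\,m_\xi(B_\xi-b_\xi)+(c-a_{r_m}(\xi))\frac{m_\xi-p_\xi}{1-p_\xi}\,b_\xi\Big).
\]
The sum is $o(1)$ on $\Omega$, so the cutoff changes neither its channels nor its local form. The latter is zero for $1\le n\le N$, and is $c\phi_n$ times a number in $[0,1]$ elsewhere. The bound on the initial norm follows from \eqref{cand} and the near orthogonality of tones.

Merge the copies from left to right. A short atom meeting a copy either lies in its window, where $\Theta=0$, or has length at least $A/2$ and so a small correlation. The other short atoms see at most $\eta+o(1)<c$. Taking maxima over the states $r_i$ present, unmarked channels see at most $\max[r_i]+\eta$. Marked channels see at most
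\[
\sqrt{1+4\zeta}\,\big(c+\max|a_{r_i-r_m}(\xi)|\big)+o(1).
\]
By \eqref{hyp} the merge is a run. It ends at $Kr_m+\Theta$, whose marked channels are $cB_\xi$.

\emph{Step 5: the second phase of \textup{(b)}.} Continue the pursuit in any way. We claim that, until the marks are exhausted, each step subtracts $cB_\xi+o(1)$ in $L^2$ for a new mark $\xi$, with $U_\xi$ within $o(1)$ of the largest remaining value $u$.

Suppose this holds so far. The subtracted functions are tones whose endpoints are within $o(T)$ of those of the $B_\xi$. Any given point is that close to the endpoints of only $o(D)$ marks. So the subtracted sum differs pointwise by $o(1)$ from $c\sum_{U_\xi>u}m_\xi B_\xi$. By Hoeffding's inequality, this in turn is within $o(1)$ of its expectation, uniformly in $u$ and $x$.

Put $\vartheta=2-u$. By \eqref{dep}, the local form of the residual at an occupied position is a shift of $r_m-\vartheta c\sigma Jy_\kappa$. At any other position it is $c\phi_n$ times a number of modulus at most one. By \eqref{hyp}, short atoms and unmarked channels stay a fixed distance below $c$. Used channels are $o(1)$, while an unused mark offers $c\sqrt{1+2\zeta U_\xi}-o(1)>c$.

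Thus the next atom belongs to an unused marked channel with nearly maximal $U_\xi$. Near equality in the Cauchy--Schwarz inequality gives the claim for this step. The errors do not accumulate, because the bound of Step 3 on the interaction of channels holds for every sum of tones.

The local forms in both phases give \eqref{loc} and the first part of \eqref{glob}. The second part follows by summing the channels against $z$. The local form of $w$ at an occupied position is a shift of $c\sigma J(y-y_\kappa)$, and by \eqref{cand} all channels of $w$ have norm at most $C(\delta+\eta)$. Since $J$ is good, \eqref{err} follows.

\emph{Step 6: part \textup{(c)}.} Take $\Theta=\eta\one_{\R\setminus\Omega}\sum m_\xi b_\xi$. The mean of the occupation indicator is $P$-periodic. So, as in Step 2, the part removed by the cutoff has channels of norm at most $\eta Pp$, plus a term that vanishes as $A\to\infty$. Hence long atoms see less than $2\eta$ in $\Theta$. The merge of Step 4 applies, and the local forms show that the hypotheses are preserved.

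By \eqref{dep}, the removed part differs from $\eta\sigma KJy$ on each window by a function of variation norm at most $C\eta^2\sigma|J|+o(1)$. Adding $\eta$ times the number of marks gives the variation bound. The $L^2$ bound follows from near orthogonality.
\end{proof}

We now iterate part (b). Write $\langle u\rangle_y=\sup_\xi|\ip u{M_\xi y}|$. Consider pairs $(u,x)\in L^2(\R)\oplus L^2[0,\lambda]$ with $u\in\cC$ and $x$ piecewise continuous, and put
\[
\norm{(u,x)}_y=\max\Big\{\norm u_*,\ \langle u\rangle_y,\ \sup_s|\ip uy+x(s)|\Big\}.
\]

\begin{lemma}\label{extend}
Let $r_0,\dots,r_m$ be a run, let $y\in C_c^\infty$, and let $c\in C^1[0,\lambda]$ be positive. Put $r(s)=r_m-(\int_0^sc)y$ and $x^*(s)=\ip{r(s)}y$. Suppose that for all $i$ and $s$
\begin{gather}
\langle r_i\rangle_y<d_i,\qquad c(0)+|\ip{r_i-r_m}y|<d_i,\label{H1}\\
\max\{\norm{r(s)}_*,\langle r(s)\rangle_y\}<c(s),\qquad\norm y_2^2c(s)<-c'(s),\qquad\norm y_2^2\textstyle\int_0^\lambda c<c(\lambda).\label{H2}
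\end{gather}
Define ideal states $A_i=(r_i,c-x^*)$ with floor $d_i$, and $A(s)=(r(s),c\one_{(s,\lambda]}-x^*)$ with floor $c(s)$. Let $V$ be a bounded set of pairs in a finite-dimensional space, and let $\eta_0>0$. Then there are $N$, a linear map $\Psi$ into $\cC$, and a run $r'_0,\dots,r'_{m'}$ such that, for $v,v'\in V$:
\begin{enumerate}
\item $|\ip{\Psi v}{\Psi v'}/N-\ip v{v'}|\le\eta_0$ and $\norm{\Psi v}_*\le\norm v_y+\eta_0$.
\item $\norm{r'_{m'}-\Psi A(\lambda)}_*\le\eta_0$, $\norm{r_0'}_2^2\le N(\norm{A_0}^2+\eta_0)$ and $m'\ge N(m+\lambda/2)$.
\item For each $i$ there is a convex combination $A$ of ideal states with floors at most $d_i'$ such that $|\ip{r_i'}{\Psi v}/N-\ip Av|\le\eta_0$ on $V$. This inequality holds with $A_0$ for the first state and with $A(\lambda)$ for the last.
\end{enumerate}
\end{lemma}

\begin{proof}
Enlarge $V$ to contain the pairs $(r_i,0)$, $(y,0)$ and $(0,x^*)$. Choose $M$ large and $\eta$ small. Choose $L$ so large that all functions of the data are supported in $(-L/2,L/2)$. Finally take $\sigma=\lambda/k$ small, and put $s_j=j\sigma$ and $c_j=c(s_j)$. The constants in $O(\eta)$ below do not depend on $L$ or $k$.

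Starting from $J_0=\mathrm{Id}$, apply Lemma \ref{comb}(a),(b) with $c=c_j$ and $x=x^*(s_j)$ for $j=0,\dots,k-1$. Each time, $\varepsilon$ is taken small in terms of $k$ and of everything already constructed. Define
\[
J_{j+1}=K_jJ_j,\qquad\Psi_0(u,x)=u,\qquad\Psi_{j+1}(u,x)=K_j\Psi_j(u,x)+x(s_j)z_j .
\]
The function $\Psi_j(u,x)$ is uniformly close to $J_ju$. Also $[J_ju]\le\langle u\rangle_y+O(\eta)$, and $\ip{J_ju}{\pi y}=\ip uy$ for $\pi\in J_j$. So part (a) gives assertion 1 for $\Psi=\Psi_k$ and $N=|J_k|$. It gives the same bound on $\norm{\Psi_jv}_*$ for each $j$.

We check the hypotheses of (b) inductively. Write the last state after $j$ applications as
\[
r^{(j)}=\Psi_j\Big(r_m-\sigma\sum_{h<j}c_hy,\ -x^*\Big)+W_j .
\]
By \eqref{err}, $\norm{W_j}_\infty=O(\eta)$. Hence $\delta=O(\eta)$ is admissible, and then $\norm{W_j}_*=O(\eta)$. The third inequality of \eqref{hyp} now follows from the first and third of \eqref{H2}, with a margin independent of $\eta$. This margin and \eqref{loc} propagate the first inequality of \eqref{hyp}.

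The second inequality of \eqref{hyp} holds initially by \eqref{H1}. By the middle inequality of \eqref{H2},
\[
c_j\sigma|\ip{J_jy_\kappa}{\pi\tilde y}|\le c_j\sigma(\norm y_2^2+O(\eta))<c_j-c_{j+1}.
\]
So for a state $Z$ of the first kind, \eqref{loc} gives
\[
c_{j+1}+|\ip{Z-r^{(j+1)}}{\kappa\pi\tilde y}|\le c_j+|\ip{v_\kappa-r^{(j)}}{\pi\tilde y}|,
\]
which is below the floor of $Z$ by induction. For a state of the second kind the left side is below $c_j$. Thus all $k$ applications are legitimate, and assertion 2 follows.

For assertion 3 we argue by induction, integrating the second components only over $[0,s_j]$. To a state of the first kind, assign the average of the combinations assigned to its parts. To a state of the second kind, assign $A(s_j+\vartheta\sigma)$. By \eqref{glob}, each application adds $O(\sigma\eta)$ to the error, besides the error of a Riemann sum. The total is $O(\eta)$ when $\sigma$ is small.
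\end{proof}

The last lemma allows us to replace $\langle u\rangle_y$ by $|\ip uy|$.

\begin{lemma}\label{scatter}
Let $r_0,\dots,r_m$ be a run with $\norm{r_m}_*\le d_m$. Let $y\in\cC$ and $\eta>0$, and let $V$ be bounded in a finite-dimensional subspace of $\cC$. There is a sum $P$ of $N$ translations, with disjoint supports on these functions, for which the merged copies form a run. With $y'=Py/N$,
\[
\norm{Pv}_*\le\norm v_*+\eta,\qquad\langle Pv\rangle_{y'}\le|\ip vy|+\eta\quad(v\in V),\qquad\langle Z\rangle_{y'}\le\max|\ip{r_i}y|+\eta,
\]
where the maximum is over the states present in the merged state $Z$.
\end{lemma}

\begin{proof}
Choose the translations $a_1,\dots,a_N$ independently and uniformly in $[0,N^4]$. With probability tending to one they are $N^{3/2}$ apart. Then atoms meeting two or more copies see $O(N^{-1/4})$.

A group $Q$ of consecutive indices carrying $v$ contributes $\ip v{M_\xi y}N^{-1}\sum_{h\in Q}\ee(-\xi a_h)$ to the inner product with $M_\xi y'$. For small $|\xi|$ use continuity, and for large $|\xi|$ use the Riemann--Lebesgue lemma. In between, the normalized exponential sums are uniformly $o(1)$ by Hoeffding's inequality.
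\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{T1}}

Fix the run of Lemma \ref{gadgets}(i). Choose $n_1\ge5$ so large that Lemma \ref{tensor} applies to it with $a=2^{n_1/2}$ and $a'=4$. Fix $C\ge6\sqrt q$, where $q$ is the largest number of points among this run and the runs of Lemma \ref{gadgets}(ii) with $5\le n\le n_1$.

For a run of type (ii) we have $R=1$, $\norm{v_2}_*=\lambda/2$ and $\norm{\hat v_2}_\infty\le1/2$. So Lemma \ref{tensor} applies with $a=\lambda/\sqrt2$ and $a'=\lambda$. Using these runs for $n=5,\dots,n_1$ takes us from class $(4,C)$ to class $(2^{n_1/2},C)$. The run of type (i) then returns us to class $(4,C)$.

Every such cycle tensors the initial and final states with the same two functions $v^\circ$ and $w^\circ$. Here $w^\circ$ is flat, and
\[
P:=\norm{w^\circ}_2^2=\norm{w^\circ}_{\ell^1}=g\norm{v^\circ}_{\ell^1}\qquad\text{with }g>1 .
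\]
Start from the run of type (i), which is itself of class $(4,C)$, and perform $k$ cycles. We obtain a run of $m_k\ge P^{k-1}$ steps, from $f_k$ to $r^{(k)}$, with
\[
\norm{r^{(k)}}_2\ge c_0\,g^kP^{-k/2}\norm{f_k}_{\ell^1}
\]
for a constant $c_0>0$. Rescale so that $\norm{f_k}_{\ell^1}=k^{-2}$, and apply Lemma \ref{glue}. The resulting $f$ has summable heights.

Given $m$, take the least $k$ with $P^{k-1}\ge m$. Then $\norm{R^mf}_2\ge c_0k^{-2}g^kP^{-k/2}$. For any fixed $0<c<\log g/\log P$, this is at least a constant times $m^{-1/2+c}$. Multiplying $f$ by a constant finishes the proof. \qed

\subsection{Proof of Theorem \ref{T2}}

\emph{The upper bound.} Put $a_i=\norm{r_i}_2^2$, $c_i=\norm{r_i}_*$ and $b_i=\norm f_\cA+\sum_{h<i}c_h$, so that $\norm{r_i}_\cA\le b_i$. For $k\le i$,
\[
a_k=\ip{r_k}{r_i}+\ip{r_k}{r_k-r_i}\le b_kc_i+c_k(b_i-b_k).
\]
Let $a(b)$ interpolate the points $(b_i,a_i)$ linearly, and let $c=-a'$. If the $b_i$ are bounded, then $a_i\le b_ic_i\to0$, and we extend $a$ by zero. For $x>1$ it follows that
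\[
a(b)\le bc(xb)+(x-1)bc(b).
\]
Take $\mu=(1-\gamma_*)/\gamma_*$ and $x=1/(1-\gamma_*^2)$. Then $x^{-\mu-1}+x-1=1/\mu>1/x$.

Multiply the inequality by $b^{\mu-1}$, integrate over $[b_0,B]$, and use $\int_B^{xB}cb^\mu\,db\le(xB)^\mu a(B)$. With $I=\int_{b_0}^Bab^{\mu-1}\,db$, an integration by parts gives
\[
I\le\mu^{-1}\big(a_0b_0^\mu-a(B)B^\mu+\mu I\big)+x^{-1}a(B)B^\mu .
\]
Thus $a_ib_i^\mu\le Ca_0b_0^\mu$. Since $a_i-a_{i+1}=c_i^2\ge a_i^2/b_i^2$, each step increases $a_i^{-1-2/\mu}$ by at least a constant times $b_0^{-2}a_0^{-2/\mu}$. This is \eqref{two} for $\theta=\mu/(\mu+2)=\theta_*$. Smaller $\theta$ follow from $a_m\le a_0$.

\emph{An ideal pursuit.} Fix $\gamma$ as in Lemma \ref{kernel}, and give $\R$ the measure $dn(s)=e^{2ps}ds$. Choose vectors $\xi_s$ in a Hilbert space $\mathcal K$ with $\ip{\xi_s}{\xi_u}=(g-h\star h)(s-u)$. In $\mathcal H=\mathcal K\oplus L^2(dn)$ define
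\[
y_s=e^{-ps}\big(\xi_s\oplus e^{-pu}h(s-u)\big),\qquad\rho_t=\int_t^\infty e^{-s}y_s\,dn(s)+\big(0\oplus e^{-u}\one_{u>t}\big).
\]
We write $v(u)$ for the second component of $v\in\mathcal H$. One should think of $dn(s)$ atoms being selected at time $s$ with coefficient $e^{-s}$. Each has correlation $\ip v{y_s}+v(s)$ with $v$.

We have $\ip{y_u}{y_s}=e^{-p(s+u)}g(s-u)$. Hence, for $u<s$,
\begin{equation}\label{rate}
e^{2pu}|\ip{y_u}{y_s}+y_s(u)|\le\tau,\qquad e^{2ps}\norm{y_s}^2\le\tau .
\end{equation}
Direct substitution gives
\[
\ip{\rho_t}{y_s}=e^{-s}\int_{t-s}^\infty e^{-p'w}\big(g(w)+h(-w)\big)dw,\qquad
\ip{\rho_t}{y_s}+\rho_t(s)=e^{-s}\Big(\one_{s>t}+\int_{t-s}^\infty e^{-p'w}k(w)\,dw\Big).
\]
Now $|g(w)+h(-w)|\le\tau e^{-pw}$ for all $w$, and $k$ changes sign once on $(0,\infty)$. Therefore
\begin{equation}\label{sub}
|\ip{\rho_t}{y_s}|\le\tau e^{-t}\quad\text{for all }s,\qquad|\ip{\rho_t}{y_s}+\rho_t(s)|\le\tau e^{-t}\quad\text{for }s\le t .
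\end{equation}
The second expression vanishes at $s=t$ and is positive for $s>t$. For $t=0$ and $s>\ell$ it equals $\tau e^{-(1+\gamma)s}/\gamma$. Integrating it against $e^{-s}dn(s)$, we find constants $B,B'>0$, depending only on $\gamma$, with
\begin{equation}\label{dec}
\norm{\rho_t}^2=B'e^{-(1-\gamma)t},\qquad|\ip{\rho_t}{\rho_0}|\le\tfrac13Be^{-t}\qquad(t\ge0).
\end{equation}

\emph{Discretization.} Fix $\Lambda\ge1$, and divide $[0,\Lambda]$ by points $t_j=j\Delta$. For $s\in(t_j,t_{j+1}]$ put $\bar y_s=y_{t_j}$ and $c(s)=e^{-s}(1-j\Delta^2)$; set $c(0)=1$. Define
\[
\bar\rho_t=\bar\rho_0-\int_0^tc(s)\bar y_s\,dn(s)-c\one_{(0,t]},\qquad\bar\rho_0(s)=c(s)-\ip{\bar\rho_s}{\bar y_s}\quad(0<s\le\Lambda),
\]
the other components of $\bar\rho_0$ being those of $\rho_0$.

Since $\bar y_s(u)=0$ for $u\ge s$, this is a linear Volterra equation with bounded kernel. The vectors $\rho_t$ satisfy the same equation with $y_s$ and $e^{-s}$. Gronwall's inequality shows that $\bar\rho_t\to\rho_t$ as $\Delta\to0$, uniformly in $t\le\Lambda$, both in $\mathcal H$ and uniformly on $[0,\Lambda]$.

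Fix $\Delta$ small. Then \eqref{sub} holds for $\bar\rho_t$ and $\bar y_s$ with right side $\tau'c(t)$, for some $\tau'<1$. The quantities in \eqref{rate}, formed with $\bar y$, are at most $\tau'$. Consequently
\begin{equation}\label{mono}
|\ip{\bar\rho_t-\bar\rho_{t_j}}{y_{t_j}}|\le\int_t^{t_j}c(u)\,du\le c(t)-c(t_j)\qquad(0\le t\le t_j).
\end{equation}

\emph{Realization in $\cG$.} Let $E$ be the span of the finitely many vectors $y_{t_j}$ and $\bar\rho_{t_j}$. Let $P_j$ be the projection that deletes the coordinates in $(t_j,\Lambda]$, and put
\[
|v|_j=\sup_{0<s\le t_j}\max\{|\ip v{\bar y_s}|,\ |\ip v{\bar y_s}+v(s)|\},\qquad|v|_0=0 .
\]
We claim that for every $j$ and $\eta>0$ there are $N$, a linear map $\Phi:E\to\cC$ and a run $r_0,\dots,r_m$ such that, for $v,v'$ in the unit ball of $E$:
\begin{enumerate}
\item[(R1)] $|\ip{\Phi v}{\Phi v'}/N-\ip{P_jv}{v'}|\le\eta$ and $\norm{\Phi v}_*\le|v|_j+\eta$.
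\item[(R2)] $\norm{r_m-\Phi\bar\rho_{t_j}}_*\le\eta$, $\norm{r_0}_2^2\le N(\norm{P_j\bar\rho_0}^2+\eta)$ and $m\ge\frac12N\,n([0,t_j])$.
\item[(R3)] For each $i$ there is a convex combination $\rho$ of vectors $\bar\rho_t$, with $t\le t_j$ and $c(t)\le d_i+\eta$, such that $|\ip{r_i}{\Phi v}/N-\ip{P_j\rho}v|\le\eta$ for all such $v$. This inequality holds with $\bar\rho_0$ for $i=0$ and with $\bar\rho_{t_j}$ for $i=m$.
\end{enumerate}

For $j=0$, take $N=1$, $m=0$ and $r_0=\Phi\bar\rho_0$. Here $\Phi$ is $P_0$ followed by an isometry sending an orthonormal basis to disjoint normalized sums of many distant unit steps.

Suppose the claim holds for $j$, and put $y=\Phi y_{t_j}/N$. For small $\eta$, (R1)--(R3) and \eqref{sub} give $\norm{r_m}_*<d_m$. Apply Lemma \ref{scatter}, which preserves (R1)--(R3) up to $O(\eta)$. We may then assume that
\[
\langle\Phi v\rangle_y\le|\ip v{y_{t_j}}|+O(\eta),\qquad\langle r_m-\Phi\bar\rho_{t_j}\rangle_y=O(\eta),\qquad\langle r_i\rangle_y\le\tau'd_i+O(\eta).
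\]
Replace $y$ by a sufficiently close function in $C_c^\infty$.

Parametrize $(t_j,t_{j+1}]$ by $s=Nn((t_j,t])\in(0,\lambda]$. In Lemma \ref{extend} we then have $r(s)=\Phi\bar\rho_t+O(\eta)$, both in $\norm\cdot_*$ and in $\langle\cdot\rangle_y$. For small $\eta$ its hypotheses hold:
\begin{itemize}
\item The first inequalities in \eqref{H1} and \eqref{H2} follow from \eqref{sub}.
\item The second inequality in \eqref{H1} follows from (R3), \eqref{mono} and the downward jump of $c$ at $t_j$. It is vacuous for $j=0$.
\item The remaining two follow from \eqref{rate} and the smallness of $\Delta$, since $N\norm y_2^2=\norm{y_{t_j}}^2+O(\eta)$.
\end{itemize}
The Volterra equation gives $c-x^*=\bar\rho_0+O(\eta)$ on $(t_j,t_{j+1}]$. Hence assertions 1--3 of the lemma yield (R1)--(R3) for $j+1$, with error $O(\eta)$, for the map
\[
v\longmapsto\Psi\big(\Phi v,\ v|_{(t_j,t_{j+1}]}\big).
\]
The implied constants depend only on the discretized system. This proves the claim.

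\emph{Reducing the variation norm.} Take $t_j=\Lambda$ and $\eta$ small. By (R1)--(R3), $\norm{r_0-\Phi\bar\rho_0}_2^2=O(\eta N)$. So by (R3) and \eqref{dec}, the function $y=r_0/(BN)$ satisfies $|\ip{r_i}y|\le d_i/2$ for all $i$. After Lemma \ref{scatter}, and with $N$ updated, we have $\langle r_i\rangle_y<d_i$ and still $r_0=BNy$.

The space $C_c^\infty$ is dense in $\cC$ for the variation norm. We may thus take $y\in C_c^\infty$, keeping these strict inequalities and having $\norm{r_0-BNy}_\cA\le N$.

Choose a new small $\eta$ and a large $L$, and apply Lemma \ref{comb}(c) $k$ times, where $k\sigma\eta=BN$. Let $J$ be the resulting replication. The new run starts from $f=Jr_0+\Theta$ and ends at $Jr_m+\Theta$, where $\Theta$ vanishes on the supports of the copies. Summing the estimates of the lemma gives
\[
\norm{\Theta+BN\,Jy}_\cA\le2BN|J|,\qquad\norm\Theta_2^2\le2\eta BN|J| .
\]
Write $N_1=N|J|$, and let $m$ now denote the length of this run. With $C$ depending only on $\gamma$, we obtain from (R1)--(R3) and \eqref{dec}
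\[
\norm f_2^2\le CN_1,\qquad\norm f_\cA\le CN_1,\qquad m\ge\frac{N_1e^{(1+\gamma)\Lambda}}C,\qquad\norm{R^mf}_2^2\ge\frac{N_1e^{-(1-\gamma)\Lambda}}C .
\]
Therefore, for some $c(\gamma)>0$,
\[
\frac{m^{\theta/2}\norm{R^mf}_2}{\norm f_2^{1-\theta}\norm f_\cA^\theta}\ge c(\gamma)\exp\Big(\frac\Lambda2\big(\theta(1+\gamma)-(1-\gamma)\big)\Big).
\]
If $\theta>\theta_*$ and $\gamma$ is close to $\gamma_*$, the right side tends to infinity with $\Lambda$. So \eqref{two} fails.

Taking $\theta=1$ and rescaling, we find runs with $\norm{f_k}_\cA\le2^{-k}$ and $\sqrt{m_k}\norm{R^{m_k}f_k}_2\ge k$. Lemma \ref{glue} gives the last assertion. \qed

\section{Conclusions}

Slow convergence of the matching pursuit does not require a dictionary designed for the purpose. With Walsh modulations, two overlapping atoms can increase the $\ell^1$-norm of a step function. This gain can be repeated at a fixed cost, which produces a loss of a power of $m$. With Fourier modulations, long atoms passing through many copies of a signal reproduce the correlations of the worst case, and the range of \eqref{two} is no better than for an arbitrary dictionary.

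The results have three limitations. They concern worst-case signals and suitable choices among tied maximizers. Theorem \ref{T1} does not determine the exact exponent for $\cW$. Finally, the number of copies used in Theorem \ref{T2} is not controlled polynomially, so we have not proved that a single function of finite variation norm loses a power of $m$ in $\cG$.

\end{document}
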